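\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{A short proof of the $O(1/n)$ rate for averaged least-mean-squares\\ without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider averaged stochastic gradient descent with a constant step-size for least-squares regression. Bach and Moulines (2013) proved that its expected excess risk is $O(1/n)$, however small the eigenvalues of the Hessian may be. We give a one-page proof of their theorem, under the same assumptions and with no loss in the constants. The proof uses a single scalar inequality twice: forward in time for the initial condition, and backward in time for the noise. It needs neither the expansion in powers of the step-size of the original proof, nor the covariance operators of the iterates used in later proofs. For bounded data, the same argument controls all moments of the excess risk, with no kurtosis assumption and with a step-size that does not depend on the order of the moment.
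\end{abstract}

\section{Introduction}

Stochastic gradient descent with averaging~\cite{polyak} is a standard way to fit a linear model in one pass over the data. For general convex objectives its error after $n$ observations is of order $1/\sqrt{n}$, and the faster rate $1/n$ usually comes with a factor inversely proportional to the strong convexity constant~\cite{nemirovski}.

The square loss is an exception. The main theorem of Bach and Moulines~\cite[Theorem~1]{bm} states that, with a constant step-size, the rate is $O(1/n)$ with no dependence on the smallest eigenvalue of the Hessian. The error is the sum of a term due to the \emph{initial condition} and a term due to the \emph{noise}. The first is bounded in two lines, so that the difficulty lies in the second.

Two techniques are available for the noise. The original proof uses a \emph{perturbation expansion} taken from~\cite{aguech}: it introduces an infinite family of auxiliary processes, bounds the covariance and the average of each, and shows that the remainder vanishes. Most later proofs follow the \emph{covariance operator} of the iterates~\cite{defossez,dieuleveut,jain,neu}. The simplest general treatment we know of is that of Jain et al.~\cite{jain}, and for Gaussian inputs it is enough to follow the diagonal of this operator~\cite{meterez}. The covariance approach also gives finer bounds that depend on the whole spectrum~\cite{zou,zhao}, which we do not pursue.

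In this paper, we take a shorter route. Along any fixed direction, the noise term is a weighted sum of the residuals, with orthogonal summands. The weights obey a stochastic gradient recursion run backward in time, so the inequality that handles the initial condition bounds them as well. This proves the theorem of~\cite{bm} in full (Section~\ref{sec:exp}, with the complete proof in Appendix~\ref{app:exp}). As a by-product, one additional lemma extends the argument to higher moments (Section~\ref{sec:high}).

\section{Averaged least-mean-squares with constant step-size}

\subsection{Bound in expectation}
\label{sec:exp}

Our assumptions are those of~\cite{bm}, with the same numbering:

\begin{itemize}
\item[\textbf{(A1)}] The parameter space $\Hs$ is Euclidean, of finite dimension $d \geqslant 1$.

\item[\textbf{(A2)}] The pairs $(x_k,z_k)_{k \geqslant 1}$ form an i.i.d.~sequence in $\Hs \times \Hs$.

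\item[\textbf{(A3)}] Both $x_k$ and $z_k$ are square-integrable, and $H = \E[x_k \otimes x_k]$ is invertible.

\item[\textbf{(A4)}] The vector $\theta_\ast$ minimizes $f(\theta) = \frac12 \E[\langle \theta,x_k\rangle^2 - 2\langle \theta,z_k\rangle]$. Hence the residual $\xi_k = z_k - \langle \theta_\ast,x_k\rangle x_k$ has mean zero.

\item[\textbf{(A5)}] From a deterministic $\theta_0 \in \Hs$, the iterates and their averages are
\[
\theta_k = (I - \gamma x_k \otimes x_k)\theta_{k-1} + \gamma z_k,
\qquad
\bar\theta_{n-1} = \frac1n \sum_{k=0}^{n-1} \theta_k .
\]

\item[\textbf{(A6)}] For some $\sigma, R > 0$, we have $\E[\xi_k \otimes \xi_k] \preccurlyeq \sigma^2 H$ and $\E[\|x_k\|^2 x_k \otimes x_k] \preccurlyeq R^2 H$ in the positive semi-definite order.
\end{itemize}

\paragraph{Discussion of assumptions.}
Regression of a response $y_k$ on $x_k$ corresponds to $z_k = y_k x_k$. The data may be unbounded, and the model may be misspecified: $\xi_k$ may depend on $x_k$, and $\E[\xi_k \,|\, x_k]$ need not vanish. We write $\|v\|_H^2 = \langle v,Hv\rangle$, so that $f(\theta) - f(\theta_\ast) = \frac12 \|\theta - \theta_\ast\|_H^2$.

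\begin{theorem}
\label{theo:exp}
Assume \textbf{(A1-6)}. Let $0 < \gamma < 2/R^2$ and $a = 1 - \gamma R^2/2$. For all $n \geqslant 1$,
\begin{equation}
\label{eq:main}
\E\big[f(\bar\theta_{n-1}) - f(\theta_\ast)\big]
\leqslant \frac{1}{2n} \bigg[ \frac{\sigma\sqrt d}{a} + \frac{\|\theta_0 - \theta_\ast\|}{\sqrt{2a\gamma}} \bigg]^2 .
\end{equation}
\end{theorem}

When $\gamma < 1/R^2$, we have $a \geqslant 1 - \sqrt{\gamma R^2}$ and $2a \geqslant 1$, and therefore
\[
\E\big[f(\bar\theta_{n-1}) - f(\theta_\ast)\big]
\leqslant \frac{1}{2n} \bigg[ \frac{\sigma\sqrt d}{1 - \sqrt{\gamma R^2}} + \frac{\|\theta_0 - \theta_\ast\|}{\sqrt{\gamma}} \bigg]^2 .
\]
This is exactly Theorem~1 of~\cite{bm}. At $\gamma = 1/(4R^2)$, its right-hand side is $\frac2n \big[\sigma\sqrt d + R\|\theta_0 - \theta_\ast\|\big]^2$.

\paragraph{Proof technique.}
The usual energy argument (expand a squared norm and telescope) shows that a stochastic gradient recursion has bounded mean squared $H$-norm over time. Applied to the noisy iterates, this is too weak, as it misses the cancellations produced by averaging. We apply it instead to the weights with which the residuals enter the average. Orthogonality then supplies the factor $1/n$, and boundedness of the weights is all that is needed.

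The split into two terms and the treatment of the initial condition are those of~\cite{bm}. Writing the average as a weighted sum of residuals goes back to~\cite{polyak}, and the random weights we use appear in the appendix of~\cite{bm}, where they serve only to justify the split. Estimating a linear functional of an error through a backward adjoint equation is classical in control and numerical analysis (see, e.g.,~\cite{giles}). The step that we believe to be new is the direct energy bound on the weights, \eq{weights} below.

\paragraph{Relationship with covariance-based proofs.}
Let $\beta_k$ be the noise part of $\theta_k - \theta_\ast$, and $C_k = \E[\beta_k \otimes \beta_k]$. In its most economical form, the covariance approach has four steps: (a) derive an operator-valued recursion for $C_k$; (b) bound $C_k$ in the positive semi-definite order, through its stationary limit~\cite{jain} or by induction, as is done for temporal-difference learning in~\cite{kobeissi}; (c) expand the risk of the average into a double sum of the cross-covariances $(I - \gamma H)^{j-k} C_k$, $j \geqslant k$; (d) sum a geometric series of operators, using commutation and trace inequalities.

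We replace these steps by two scalar telescoping sums and one orthogonality relation. No covariance of the iterates appears, nor any power or inverse of $H$. The proof also uses less about the model: it never computes the mean dynamics $I - \gamma H$, on which (c) and (d) rest, and the law of $x_k$ enters only through the inequality in \eq{energy}.

\paragraph{Step-sizes and constants.}
The range $\gamma < 2/R^2$ is not new. Kahal\'e~\cite{kahale} obtains it with different constants, and shows that the factor $2$ cannot be increased. The covariance approach can give $1/\sqrt a$ in place of $1/a$ in the noise term of \eq{main}. For $\gamma \leqslant 1/R^2$, the remark ending Appendix~\ref{app:exp} recovers this refinement.

\subsection{Bounds on higher moments}
\label{sec:high}

This section is not needed for Theorem~\ref{theo:exp}. It shows that the same argument also covers higher moments, for which~\cite{bm} combines the perturbation expansion with the Burkholder--Rosenthal--Pinelis inequality. We add a boundedness assumption:

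\begin{itemize}
\item[\textbf{(A7)}] For some $\tau \geqslant \sigma$, we have $\|x_k\| \leqslant R$ and $\|\xi_k\| \leqslant \tau R$ almost surely.
\end{itemize}

The corresponding assumption in~\cite{bm} also bounds the kurtosis of the projections of $x_k$ by a constant $\kappa \geqslant 1$, which we do not require. Its condition on the noise is $\E\|\xi_k\|^p \leqslant \tau^p R^p$, and ours amounts to imposing this for every $p$. The single exponent $p > 1$ would not suffice to bound the $p$-th moment of the excess risk, which equals $\gamma^2 \|\xi_1\|_H^2/8$ when $n = 2$ and $\theta_0 = \theta_\ast$.

\begin{theorem}
\label{theo:high}
Assume \textbf{(A1-7)}. Let $0 < \gamma \leqslant 1/R^2$, let $p \geqslant 1$ be real, and set $c_p = \max\{1, 12 p \gamma R^2\}$. For all $n \geqslant 1$,
\begin{equation}
\label{eq:high}
\big(\E\big|f(\bar\theta_{n-1}) - f(\theta_\ast)\big|^p\big)^{1/p}
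\leqslant \frac{1}{2n} \bigg[ 7 c_p \tau \sqrt{pd} + \|\theta_0 - \theta_\ast\| \sqrt{\frac{2c_p}{\gamma}} \bigg]^2 .
\end{equation}
\end{theorem}

Theorem~2 of~\cite{bm} is stated for $\gamma \leqslant 1/(12 p \kappa R^2)$. In that range $c_p = 1$, and its bound is \eq{high} with $2/\gamma$ replaced by the larger quantity $2/\gamma + 3pR^2$. Since our step-size does not depend on $p$, we may choose $p$ according to the confidence level.

\begin{corollary}
\label{cor:tail}
Assume \textbf{(A1-7)} and $0 < \gamma \leqslant 1/R^2$. Let $\delta \in (0,1)$ and $p = \max\{1, \log(1/\delta)\}$. With probability at least $1 - \delta$, the excess risk $f(\bar\theta_{n-1}) - f(\theta_\ast)$ is at most $e$ times the right-hand side of \eq{high}.
\end{corollary}

For a fixed step-size, this bound grows as $\log^3(1/\delta)$, whereas that of~\cite[Corollary~1]{bm} grows as a power of $1/\delta$. Bernstein-type deviation inequalities for regularized averaged recursions are given in~\cite{pillaud}.

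\section{Conclusion}

The $O(1/n)$ rate of averaged least-mean-squares follows from one contraction inequality, applied to the noiseless recursion and to its adjoint. We have not revisited the analysis of logistic regression in~\cite{bm}, which uses the least-squares theorem as an input. Two questions seem worth pursuing with the backward recursion: (a) whether it gives equally short proofs of the spectrum-dependent bounds of~\cite{zou}, and (b) whether the power of the logarithm in Corollary~\ref{cor:tail} can be lowered.

\appendix

\section{Proof of Theorem~\ref{theo:exp}}
\label{app:exp}

Let $A_k = I - \gamma x_k \otimes x_k$, a self-adjoint operator. By linearity, $\theta_k - \theta_\ast = \alpha_k + \beta_k$, where
\[
\alpha_k = A_k \alpha_{k-1}, \quad \alpha_0 = \theta_0 - \theta_\ast,
\qquad\qquad
\beta_k = A_k \beta_{k-1} + \gamma \xi_k, \quad \beta_0 = 0 .
\]
We fix $n$ and write $\bar\alpha$ and $\bar\beta$ for the averages over $k = 0,\dots,n-1$. For any square-integrable random vector $v$ independent of $x_k$, assumption \textbf{(A6)} gives
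\begin{equation}
\label{eq:energy}
\E\|A_k v\|^2
= \E\big[ \|v\|^2 - 2\gamma \langle x_k,v\rangle^2 + \gamma^2 \|x_k\|^2 \langle x_k,v\rangle^2 \big]
\leqslant \E\|v\|^2 - 2a\gamma\, \E\|v\|_H^2 .
\end{equation}

\subsection{Initial conditions}

By convexity, and by \eq{energy} with $v = \alpha_{k-1}$,
\begin{equation}
\label{eq:bias}
\E\|\bar\alpha\|_H^2
\leqslant \frac1n \sum_{k=1}^{n} \E\|\alpha_{k-1}\|_H^2
\leqslant \sum_{k=1}^{n} \frac{\E\|\alpha_{k-1}\|^2 - \E\|\alpha_k\|^2}{2a\gamma n}
\leqslant \frac{\|\alpha_0\|^2}{2a\gamma n} .
\end{equation}

\subsection{Noise process}

Fix $u \in \Hs$ with $\|u\|_H = 1$. Starting from $w_{n-1} = 0$, define for $k = n-1,\dots,1$
\begin{equation}
\label{eq:adjoint}
v_k = w_k + \gamma Hu, \qquad w_{k-1} = A_k v_k .
\end{equation}
The vector $v_k$ depends only on $x_{k+1},\dots,x_{n-1}$, and it is square-integrable by \eq{energy}.

\paragraph{The average as a weighted sum.}
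Expanding either factor of $\langle v_k,\beta_k\rangle$ gives
\[
\langle w_k,\beta_k\rangle + \gamma \langle Hu,\beta_k\rangle
= \langle v_k,\beta_k\rangle
= \langle w_{k-1},\beta_{k-1}\rangle + \gamma \langle v_k,\xi_k\rangle .
\]
We sum over $k$. Since $w_{n-1} = \beta_0 = 0$, we obtain
\begin{equation}
\label{eq:dual}
n \langle Hu,\bar\beta\rangle = \sum_{k=1}^{n-1} \langle v_k,\xi_k\rangle .
\end{equation}

\paragraph{Bound on the weights.}
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:push}
\|v_k\|^2 - \|w_k\|^2 \leqslant 2\langle v_k, v_k - w_k\rangle = 2\gamma \langle v_k,Hu\rangle \leqslant 2\gamma \|v_k\|_H .
\end{equation}
The right-hand side is at most $a\gamma \|v_k\|_H^2 + \gamma/a$. Together with \eq{energy} for $v = v_k$, this gives
\begin{equation}
\label{eq:weights}
a\gamma\, \E\|v_k\|_H^2 \leqslant \E\|w_k\|^2 - \E\|w_{k-1}\|^2 + \frac{\gamma}{a},
\qquad \text{hence} \qquad
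\sum_{k=1}^{n-1} \E\|v_k\|_H^2 \leqslant \frac{n}{a^2} .
\end{equation}

\subsection{Final bound}

For $j < k$, the centered vector $\xi_j$ is independent of $(v_j,v_k,\xi_k)$, so the summands in \eq{dual} are orthogonal in $L^2$. As $\xi_k$ is independent of $v_k$, assumption \textbf{(A6)} and \eq{weights} yield
\[
\E\langle Hu,\bar\beta\rangle^2
= \frac{1}{n^2} \sum_{k=1}^{n-1} \E\langle v_k,\xi_k\rangle^2
\leqslant \frac{\sigma^2}{n^2} \sum_{k=1}^{n-1} \E\|v_k\|_H^2
\leqslant \frac{\sigma^2}{a^2 n} .
\]
Summing over $u$ in a basis that is orthonormal for $\langle \cdot, H \cdot \rangle$, we get $\E\|\bar\beta\|_H^2 \leqslant \sigma^2 d/(a^2 n)$. The excess risk is $\frac12 \|\bar\alpha + \bar\beta\|_H^2$, so \eq{main} follows from this bound, \eq{bias} and Minkowski's inequality. \qed

\paragraph{Remark.}
If $\gamma \leqslant 1/R^2$, then $\gamma H \preccurlyeq I$, because $H^2 \preccurlyeq \E[(x_k \otimes x_k)^2] \preccurlyeq R^2 H$. Since $\E v_k = u - (I - \gamma H)^{n-k} u$, we then have $\E\langle v_k,Hu\rangle \leqslant 1$. Using this in \eq{push} improves $n/a^2$ to $n/a$ in \eq{weights}.

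\section{Proof of Theorem~\ref{theo:high}}
\label{app:high}

We keep the notation of Appendix~\ref{app:exp}, write $\|X\|_{L^p} = (\E|X|^p)^{1/p}$, and set
\[
g = \frac{\gamma}{c_p} = \min\Big\{\gamma, \frac{1}{12pR^2}\Big\} .
\]

\subsection{One-step lemma}

The following $L^p$ version of \eq{energy} also keeps track of the partial sums in \eq{dual}. Its proof uses the exponential estimate familiar from Bernstein's inequality.

\begin{lemma}
\label{lemma:step}
Under the assumptions of Theorem~\ref{theo:high}, let $0 \leqslant \varepsilon \leqslant g/(24p\tau^2)$. For any deterministic $v \in \Hs$ and $m \in \mathbb{R}$,
\[
\Big\|\, \|A_k v\|^2 + \varepsilon \big(m + \langle v,\xi_k\rangle\big)^2 \Big\|_{L^p}
\leqslant \|v\|^2 + \varepsilon m^2 - \frac g2 \|v\|_H^2 .
\]
\end{lemma}

\begin{proof}
We may assume $v \neq 0$. Let $X \geqslant 0$ be the random variable on the left, and set
\[
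Z = \|v\|^2 + \varepsilon m^2, \qquad
Y = g\langle x_k,v\rangle^2, \qquad
\zeta = \sqrt{\varepsilon}\, \langle v,\xi_k\rangle, \qquad
D = \zeta\,(2\sqrt{\varepsilon}\, m + \zeta).
\]
Since $\gamma(2 - \gamma\|x_k\|^2) \geqslant g$, we have $\|A_k v\|^2 \leqslant \|v\|^2 - Y$, and so $X \leqslant Z + D - Y$. Therefore $X^p \leqslant Z^p e^S$, with $S = p(D - Y)/Z$. From \textbf{(A6-7)} and $\E\xi_k = 0$,
\[
0 \leqslant Y \leqslant \frac{Z}{12p}, \qquad
\zeta^2 \leqslant \frac{\|v\|^2}{288p^2}, \qquad
\E Y = g\|v\|_H^2, \qquad
\E D = \E\zeta^2 \leqslant \frac{\E Y}{24p} .
\]
By the Cauchy--Schwarz inequality, $D^2 \leqslant 5\zeta^2(\varepsilon m^2 + \zeta^2) \leqslant 5\zeta^2 Z \leqslant Z^2/p^2$. It follows that $S \leqslant 1$ and
\[
S^2 \leqslant \frac{2p^2}{Z^2}(D^2 + Y^2) \leqslant \frac pZ \Big( 10p\,\zeta^2 + \frac Y6 \Big).
\]
We now use $e^s \leqslant 1 + s + \frac34 s^2$, which holds for all $s \leqslant 1$:
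\[
\E e^S
\leqslant 1 + \frac pZ \Big[ \Big(1 + \frac{15p}{2}\Big) \E\zeta^2 - \frac78\, \E Y \Big]
\leqslant 1 + \frac pZ \Big( \frac{17}{48} - \frac78 \Big) \E Y
\leqslant 1 - \frac{p\,\E Y}{2Z}
\leqslant \Big( 1 - \frac{\E Y}{2Z} \Big)^p .
\]
The last step is Bernoulli's inequality. Hence $\|X\|_{L^p} \leqslant Z - \frac12 \E Y$, as claimed.
\end{proof}

\subsection{Initial conditions}

Let $U_k = \|\alpha_k\|^2 + \frac g2 \sum_{j=0}^{k-1} \|\alpha_j\|_H^2$. Conditionally on the first $k-1$ observations, Lemma~\ref{lemma:step} with $\varepsilon = 0$ and Minkowski's inequality bound the $L^p$ norm of $U_k$ by $U_{k-1}$. Thus $\|U_n\|_{L^p} \leqslant U_0 = \|\alpha_0\|^2$ and, by convexity,
\begin{equation}
\label{eq:biasp}
\big\|\, \|\bar\alpha\|_H^2 \big\|_{L^p} \leqslant \frac{2\|\alpha_0\|^2}{gn} .
\end{equation}

\subsection{Noise process}

Fix $u$ with $\|u\|_H = 1$, define $v_k$ and $w_k$ by \eq{adjoint}, and set
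\[
\varepsilon = \frac{g}{24p\tau^2}, \qquad
m_k = \sum_{j=k+1}^{n-1} \langle v_j,\xi_j\rangle, \qquad
V_k = \|w_k\|^2 + \varepsilon m_k^2 .
\]
We condition on the observations of index larger than $k$, which determine $v_k$, $w_k$ and $m_k$. By Lemma~\ref{lemma:step} and \eq{push}, the conditional $L^p$ norm of $V_{k-1}$ is at most
\[
\|v_k\|^2 + \varepsilon m_k^2 - \frac g2 \|v_k\|_H^2
\leqslant V_k + 2\gamma\|v_k\|_H - \frac g2 \|v_k\|_H^2
\leqslant V_k + \frac{2\gamma^2}{g} .
\]
Therefore $\|V_{k-1}\|_{L^p} \leqslant \|V_k\|_{L^p} + 2\gamma^2/g$. As $V_{n-1} = 0$, we get $\varepsilon \|m_0^2\|_{L^p} \leqslant \|V_0\|_{L^p} \leqslant 2n\gamma^2/g$. By \eq{dual}, $m_0 = n\langle Hu,\bar\beta\rangle$, and so
\begin{equation}
\label{eq:noisep}
\big\| \langle Hu,\bar\beta\rangle^2 \big\|_{L^p} \leqslant \frac{48\, p\, c_p^2 \tau^2}{n} .
\end{equation}

\subsection{Final bound}

Summing \eq{noisep} over a basis as before gives $\big\|\, \|\bar\beta\|_H^2 \big\|_{L^p} \leqslant 48\, p d\, c_p^2 \tau^2/n$. We combine this with \eq{biasp} through Minkowski's inequality in $L^{2p}$. Since $\sqrt{48} < 7$, this proves \eq{high}. \qed

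\subsection{Proof of Corollary~\ref{cor:tail}}

Let $B$ be the right-hand side of \eq{high}. By Markov's inequality applied to its $p$-th power, the excess risk exceeds $eB$ with probability at most $e^{-p} \leqslant \delta$. \qed

\begin{thebibliography}{99}

\bibitem{polyak}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{bm}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{Advances in Neural Information Processing Systems}, 2013. arXiv:1306.2119.

\bibitem{aguech}
R.~Aguech, E.~Moulines, and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM Journal on Control and Optimization}, 39(3):872--899, 2000.

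\bibitem{defossez}
A.~D\'efossez and F.~Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. In \emph{AISTATS}, 2015. arXiv:1412.0156.

\bibitem{dieuleveut}
A.~Dieuleveut, N.~Flammarion, and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{Journal of Machine Learning Research}, 18(101):1--51, 2017.

\bibitem{jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, V.~K. Pillutla, and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

\bibitem{neu}
G.~Neu and L.~Rosasco. Iterate averaging as regularization for stochastic gradient descent. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.08009.

\bibitem{meterez}
A.~Meterez, D.~Morwani, C.-A. Oncescu, J.~Wu, C.~Pehlevan, and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

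\bibitem{zou}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{Journal of Machine Learning Research}, 24(326):1--58, 2023.

\bibitem{zhao}
Q.~Zhao, X.~Li, and Q.~Gu. Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

\bibitem{giles}
M.~B. Giles and E.~S\"uli. Adjoint methods for PDEs: a posteriori error analysis and postprocessing by duality. \emph{Acta Numerica}, 11:145--236, 2002.

\bibitem{kobeissi}
Z.~Kobeissi and \'E.~Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.

\bibitem{kahale}
N.~Kahal\'e. Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623, 2024.

\bibitem{pillaud}
L.~Pillaud-Vivien, A.~Rudi, and F.~Bach. Exponential convergence of testing error for stochastic gradient methods. In \emph{Conference on Learning Theory}, 2018. arXiv:1712.04755.

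\end{thebibliography}

\end{document}
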